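# The sample complexity of localization in neural receptive fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single rectified linear neuron develops a localized receptive field when it learns to discriminate non-Gaussian, translation-invariant inputs by their correlation length. Existing theories of this effect assume infinite data. We determine how much data it takes. For online stochastic gradient descent (SGD) from a random initialization on $N$ inputs, the sample complexity is $N^{5/2+o(1)}$, below the $N^3$ that SGD needs to find a non-Gaussian direction in whitened data. The lower bound allows learning-rate decay and warm-up. We also find a critical learning rate, $N^{-3/2+o(1)}$, far below the usual stability scale $1/N$. Below it the neuron localizes. Above it, sampling noise keeps the weights spread out for a stretched-exponential number of steps.

## 1 Introduction

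Neurons in early sensory areas respond to small, contiguous parts of their input [HW59]. The classical explanations, sparse coding [OF96] and independent component analysis [BS97], obtain this property from an efficiency objective. Ingrosso and Goldt [IG22] showed that it also arises in ordinary supervised learning, even in one neuron, when the inputs are translation-invariant and non-Gaussian. They traced it to the fourth cumulant; see [HTCM20] for a related instability in Boltzmann machines. Lufkin, Saxe and Grant [LSG24] derived early-time dynamics for a ReLU neuron. They proposed, with support from simulations, that sufficiently negative excess kurtosis produces localization.

Both single-neuron theories average the gradient over infinitely many examples. To explain receptive fields, the mechanism must also work with a finite stream of them. [IG22] observe numerically that the relevant structure appears only in large datasets, and ask how much data is necessary.

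The closest rigorous results concern a planted feature. Online SGD needs $N^3$ samples, up to logarithms, to find a direction visible only in the fourth cumulant [BGJ21, RBG25]. The same cost applies to a planted Fourier phase in isotropic inputs, and a spectrum that amplifies the planted mode lowers it [RMG26]. These analyses follow a few overlaps with the planted feature. Localization has no such reduction, because all $N$ positions are equivalent and they interact.

In this work we prove matching sample exponents for localization under the exact SGD iteration. The exponent is $5/2$. Second-order statistics cannot choose a position, but they reduce the search from $N$ dimensions to about $\sqrt N$.

## 2 Modeling approach

We use the neuron and task of [LSG24], and train on one fresh example per step.

### 2.1 Architecture and learning algorithm

> **Model** (*single neuron, online learning*).
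>
> **(M1)** The output is $\mathrm{ReLU}\langle w,X\rangle$, with sites indexed by the ring $\mathbb Z_N$. We draw $w_0\sim\mathcal N(0,\sigma_0^2\mathbb I/N)$ for a fixed $\sigma_0>0$ and descend the squared error:
> $$w_{t+1}=w_t+2\eta_t(Y-S)\mathbf 1_{S>0}X,\qquad S=\langle w_t,X\rangle .$$
> **(M2)** The learning rates are deterministic, with $0<\eta_t\le c_0/N$ for a small constant $c_0$. They satisfy $\eta_t\le2\eta_s$ whenever $s\le t\le s+N$.

The last condition allows every non-increasing schedule, and any warm-up that at most doubles the rate in $N$ steps.

As in [IG22, LSG24], we measure localization by the inverse participation ratio, $\mathrm{IPR}(w)=\|w\|_4^4/\|w\|_2^4\in[1/N,1]$.

### 2.2 Stimulus properties

The label $Y$ is uniform on $\{0,1\}$. We write $\mathbb E_y$ for expectation in class $y$.

> **Stimulus properties.** All constants are independent of $N$.
>
> **(S1)** In each class the entries of $X$ are bounded, and sets of sites more than $R$ apart are independent. The second and fourth joint cumulants do not depend on $N$.
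>
> **(S2)** In each class the law of $X$ is invariant under circular shifts and under $X\mapsto-X$.
>
> **(S3)** For unit vectors $w$, $\;|\mathbb E_1e^{is\langle w,X\rangle}|\le\exp(-c\min\{s^2,\|w\|_\infty^{-2}\})$.

Property (S3) is a smoothness condition of Cramér type.

### 2.3 Discrimination task

Let $\Sigma_y$ be the class covariances and $s_y(\omega)$, $\omega\in[-\pi,\pi]$, their power spectra. Class 1 has the longer lengthscale, in the following sense.

> **(S4)** Both spectra are positive, and $s_1$ is maximal at $0$. The ratio $s_0/s_1$ attains its minimum only at $0$, with positive second derivative there.

Non-Gaussianity enters through the summed fourth cumulant of class 1,
$$\kappa=\sum_{j,k,l}\mathrm{cum}_1(X_0,X_j,X_k,X_l).$$
Two families satisfy (S1)–(S4) with $\kappa<0$. In both, take class 0 to have independent entries.

**Moving averages.** Let $X_i=\sum_ja_jZ_{i-j}$ with independent centered uniform $Z_i$. Take a finite nonnegative filter with $a_0a_1>0$ and nonvanishing Fourier transform. Property (S3) follows by factoring the characteristic function. Here $\kappa=\mathrm{cum}_4(Z_0)(\sum_ja_j)^4$ has the sign of the marginal excess kurtosis.

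**NLGP$(g)$.** As in [IG22], let $X_i\propto\mathrm{erf}(gZ_i)$ with $Z$ Gaussian and both of unit variance. Let $Z$ have positive spectrum $\tilde s$ and nonnegative finite-range correlations that are positive at lag one. For (S3), split an independent white component off $Z$ and condition on the rest. A Taylor expansion gives $\kappa=-8g^2\tilde s(0)^3+O(g^4)$, which is negative for small fixed $g$. By continuity from the independent case, $\kappa<0$ also at any fixed gain when the correlations are weak.

## 3 Theoretical results

Throughout, (M1)–(M2) and (S1)–(S4) hold and $N$ is large. Proofs are in Appendix B.

### 3.1 An expansion of the mean dynamics

Put $h(w)=\frac12\mathbb E_1|S|$ and $A=\frac12(\Sigma_0+\Sigma_1)$. By sign symmetry, the population loss and the mean update are
$$\mathcal L(w)=\tfrac12-h(w)+\tfrac12\langle w,Aw\rangle,\qquad F(w)=\tfrac12\mathbb E_1[X\,\mathrm{sgn}\,S]-Aw .$$
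Define
$$B=\frac{\Sigma_1}{s_1(0)},\quad a=\frac{s_0(0)+s_1(0)}2,\quad D=A-aB,\quad \alpha=\sqrt{\frac{s_1(0)}{2\pi}},\quad |w|_B^2=\langle w,Bw\rangle .$$
By (S4), the symbol of $D$ is comparable to $\omega^2$, so $D$ acts as a diffusion. Let $P_k(w)_i=\mathrm{cum}_1(X_i,S,\dots,S)/k!$, with $k$ copies of $S$.

**Lemma 1.** *Fix $\delta>0$. There is $k_*$ such that, whenever $\|w\|_2\asymp1$ and $\|w\|_\infty\le2N^{-\delta}$,*
$$F(w)=-(D+m(w)B)w+\sum_{k=3,5,\dots,k_*}c_k(w)P_k(w)+O(N^{-20})$$
*for bounded scalars $m$ and $c_k$. Moreover,*
$$m=a-\frac{\alpha}{|w|_B}+O(\|w\|_4^4),\qquad c_3=-\frac{\langle w,\Sigma_1w\rangle^{-3/2}}{\sqrt{2\pi}}+O(\|w\|_4^4),$$
$$h(w)=\alpha|w|_B+\tfrac14c_3\langle w,P_3(w)\rangle+O(\|w\|_\infty^2\|w\|_4^4).$$

The nonlinear sum plays the role of the amplifier in [LSG24]. Distant sites interact only through the finitely many scalars $m$ and $c_k$.

### 3.2 Necessary and sufficient sample sizes

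**Theorem 1.** *For every schedule satisfying (M2), with probability at least $1-1/N$,*
$$\mathrm{IPR}(w_t)\le\frac{C\log^2N}{N}\qquad\text{for all }t\le\frac{cN^{5/2}}{\log^3N}.$$

**Theorem 2.** *Suppose $\kappa<0$ and fix $0<\varepsilon<1/10$. Use a constant rate $\eta\in[N^{-3},N^{-3/2-\varepsilon}]$. With probability at least $1-1/N$, there is a step $t\le N^{1+\varepsilon}/\eta$ at which*
$$\mathrm{IPR}(w_t)\ge N^{-\varepsilon}.$$
*At that step, $\mathcal L(w_t)$ is smaller than the loss of every weight vector with IPR below $N^{-\varepsilon}$.*

Taking $\eta=N^{-3/2-\varepsilon}$ gives localization within $N^{5/2+2\varepsilon}$ samples. So the attainable IPR jumps from $N^{-1+o(1)}$ to $N^{-o(1)}$ at sample exponent $5/2$. By the last assertion, no later training that decreases the population loss can undo the localization.

The exponent has a simple heuristic. For spread-out weights the cubic term has relative size $1/N$, so it needs learning time $\eta t\approx N$. Over that time diffusion removes all but $\sqrt N$ Fourier modes, and each remaining mode collects noise of variance $\eta N$. The total, $\eta N^{3/2}$, must stay below one. Hence $t\gtrsim N^{5/2}$.

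The difficulty in Theorem 2 is that the weights could stall near states with many competing bumps. General saddle-escape bounds [GHJY15, JNGKJ21] use one unstable direction at a time and lose powers of $N$. We show instead that many groups of bumps are unstable in parallel. Each group feels the rest of the ring through a few scalars, and these are too few to stabilize it.

### 3.3 Case study: Large learning rates prevent localization

**Theorem 3.** *Fix $0<\varepsilon\le1/20$ and a constant rate $\eta\in[N^{-3/2+\varepsilon},c_0/N]$. With probability at least $1-e^{-cN^\varepsilon}$,*
$$\|w_t\|_2\asymp1\quad\text{and}\quad\mathrm{IPR}(w_t)\le N^{-1+2\varepsilon}\qquad\text{for all }t\le e^{cN^\varepsilon}.$$

Theorems 2 and 3 identify $N^{-3/2+o(1)}$ as the critical learning rate. In the customary scaling $\eta=c/N$, training is stable and better, localized solutions exist when $\kappa<0$. Yet SGD does not find them with any polynomial number of samples.

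## 4 Conclusions

Emergent localization survives sampling noise, at a cost of $N^{5/2+o(1)}$ examples. Whether it occurs depends on the learning rate as well as on the data.

Theorem 2 reaches IPR $N^{-\varepsilon}$ for every $\varepsilon>0$, and we do not prove the last step to a constant IPR. Our assumptions exclude infinite-range correlations and lattice-valued inputs such as the Ising model. The lower bounds concern online SGD, so algorithms that reuse data or know the pixel basis may do better. Many neurons and two-dimensional inputs remain to be treated.

## A Definitions and notation

Unmarked norms are Euclidean or operator norms, and a subscript $I$ restricts a norm to an interval. Powers of vectors are entrywise. We write $\partial$ for the forward difference in space, $\Delta$ for the discrete Laplacian, and $\nu_\pm=\max(\pm\nu,0)$.

Set
$$\tau_t=\sum_{s<t}\eta_s,\quad \tau_{s,t}=\tau_t-\tau_s,\quad m_t=m(w_t),\quad M_t=\sum_{s<t}\eta_sm_s,\quad \rho_*=\alpha/a .$$
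The noise $\xi$ is defined by $w_{t+1}=w_t+\eta_t(F(w_t)+\xi_{t+1})$.

Let $\Lambda=\log^2N$ and $p=\lceil e^{\sqrt{\log N}}\rceil$. Thus $p=N^{o(1)}$, and $p$ exceeds every fixed power of $\Lambda$. We write $x\lessapprox y$ for $x\le p^Cy$. A probability is *negligible* if it is smaller than every fixed power of $1/N$. Martingales are stopped when a hypothesis used to bound them first fails.

## B Proofs of theoretical results

### B.1 Proof of Lemma 1

We use the spanning-tree bound of [FMN16, Ch. 9]. If $r$ variables are bounded by $b$, their joint cumulant is at most $2^{r-1}b^r$ times the number of spanning trees of their dependency graph, in absolute value. With Cayley's formula, this gives, in either class,
$$\sum_{i_2,\dots,i_r}|\mathrm{cum}(X_{i_1},\dots,X_{i_r})|\le C^rr!.$$
So $P_k$ has range at most $kR$, and $\|P_k(w)\|_q\le C^k\|w^k\|_q$ for $1\le q\le\infty$.

Let $\Phi_w(s)=\mathbb E_1e^{isS}$, so that $h=\frac1\pi\int_0^\infty(1-\Phi_w)s^{-2}ds$. Define $\tilde h$ by replacing $\Phi_w$ with zero for $s>\log N$. By (S3), $|h-\tilde h|\le e^{-c\Lambda}$ within distance $1/N$ of $w$. Also $\|\nabla^2\tilde h\|\le C\log N$.

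The vector $\frac12\mathbb E_1[X\,\mathrm{sgn}\,S]$ is a subgradient of the convex function $h$. The subgradient inequality with increments of length $N^{-30}$ shows that it equals $\nabla\tilde h+O(N^{-29})$.

For $s\le\log N$ the cumulant series of $\log\Phi_w$ converges geometrically. Differentiating it gives
$$\nabla\tilde h=\sum_{k\text{ odd}}c_kP_k,\qquad c_k=\frac{(-1)^{(k-1)/2}}\pi\int_0^{\log N}s^{k-1}\Phi_w(s)\,ds .$$
The terms with $k>30/\delta+1$ total $O(N^{-20})$. In the same range of $s$,
$$\Phi_w(s)=e^{-s^2\langle w,\Sigma_1w\rangle/2}\Big(1+\tfrac14s^4\langle w,P_3(w)\rangle+O\big((s^6+s^8)\|w\|_\infty^2\|w\|_4^4\big)\Big).$$
Since $P_1(w)=\Sigma_1w$, put $m=a-s_1(0)c_1$. The remaining assertions follow by Gaussian integration. ∎

### B.2 Noise, norm and heat kernel

**Lemma 2.** *Let $\log N\le L\le N^{1/20}$. While $\|w_t\|\asymp1$ and $\|w_t\|_\infty=o(1)$, the variable $\langle\psi,\xi_{t+1}\rangle$ has conditional sub-exponential norm at most $C\|\psi\|$ and conditional variance at least $c\|\psi\|^2$. Each implication below fails with probability at most $CNe^{-cL}$.*

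*(a) For predictable vectors $\psi_s$ and a number $v$: if $\sum\|\psi_s\|^2\le v$, then all partial sums of $\sum\langle\psi_s,\xi_s\rangle$ are at most $L\sqrt v$ in absolute value.*

*(b) For predictable circulant matrices $\Gamma_s$ and a vector $x$ known at the start: if $\sum\|\Gamma_s\|_F^2\le L$, $\max\|\Gamma_s\|_F^2\le N^{-1/2}$ and $\sum\|\Gamma_s\|^2\le N^{-1/2}$, then*
$$\Big\|x+\sum\Gamma_s\xi_s\Big\|^2\ge\tfrac12\|x\|^2+c\sum\|\Gamma_s\|_F^2-1 .$$

*Proof.* The sites split into $O(R)$ classes of independent variables, so linear forms in $X$ are sub-Gaussian. This gives the sub-exponential bound, and Bernstein's martingale inequality gives (a). Neither needs $\|w_t\|_\infty$ to be small.

The update vanishes with probability at least $1/2$, so its variance along $\psi$ is at least half its second moment. That moment is at least
$$\mathbb E_0[S^2\langle\psi,X\rangle^2]\ge(c-C\|w\|_\infty^2)\|\psi\|^2,$$
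by the moment–cumulant formula.

For (b), let $Z_s$ be the partial sums and $Z$ the total. Applying (a) to each coordinate gives $\|Z_s\|\le L^{3/2}$. Applying it again gives $\sum\langle Z_{s-1},\Gamma_s\xi_s\rangle=O(L^{5/2}N^{-1/4})=o(1)$ and $\langle x,Z\rangle=o(\|x\|)$.

Finally, $\|\Gamma_s\xi_s\|^2$ has conditional mean at least $c\|\Gamma_s\|_F^2$ and second moment at most $C\|\Gamma_s\|_F^4$. The exponential Markov inequality with parameter $2L$, using $e^{-r}\le1-r+r^2$ for $r\ge0$, gives $\sum\|\Gamma_s\xi_s\|^2\ge c\sum\|\Gamma_s\|_F^2-\frac12-o(1)$. Now expand $\|x+Z\|^2$. ∎

**The norm.** Expand $\|w_{t+1}\|^2$, use $\|X\|^2\le CN$, and apply Bernstein's inequality. Except with probability $Cn^2e^{-cL}$, for all $s<t\le n$ and while the norm is of order one,
$$\tfrac12\|w_t\|^2-\tfrac12\|w_s\|^2=\sum_{s\le r<t}\eta_r\big(\langle w_r,F(w_r)\rangle+O(N\eta_r)\big)+O\Big(L\sqrt{(1+\tau_{s,t})/N}\Big).\tag{1}$$
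Here $\langle w,F(w)\rangle=h(w)-\langle w,Aw\rangle$, and $h(w)\asymp\|w\|$ by comparison of second and fourth moments. So the drift points outward on a fixed small annulus and inward on a fixed large one. For small $c_0$ neither can be crossed against the drift. Hence $\|w_t\|\asymp1$ for all $t\le n$.

When Lemma 1 applies,
$$\langle w,F(w)\rangle=-\langle w,Dw\rangle-m|w|_B^2+O(\|w\|_4^4)\le-\rho_*^2m+o(1).\tag{2}$$
The inequality holds because $a-\alpha/|w|_B$ has the sign of $|w|_B-\rho_*$. With (1), it gives
$$-C\tau_{s,t}\le M_t-M_s\le C+Cc_0\tau_{s,t}.\tag{3}$$

**Lemma 3.** *Let $0\le\tau\le N^2$ and $-C\tau\le M\le C+Cc_0\tau$. Let $\mathcal K=e^{-\tau D+M(\mathbb I-B)}$, or $\mathcal K=(\mathbb I-\eta D)^j$ with $\eta j=\tau$ and $\eta=o(1)$. Then*
$$\|\mathcal K\|_{\infty\to\infty}\le C,\qquad\|D\mathcal K\|_{\infty\to\infty}+\|(\mathbb I-B)\mathcal K\|_{\infty\to\infty}\le\frac C{1+\tau},$$
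$$\|\mathcal K\|_F^2\asymp N(1+\tau)^{-1/2},\qquad\|D^{1/2}\mathcal K\|_F^2\le CN(1+\tau)^{-3/2}.$$

*Proof.* We have $0\preceq\mathbb I-B\preceq CD$. So for small $c_0$ the symbol of $\mathcal K$ is $e^{-\varphi}$, where $\varphi(0)=\varphi'(0)=0$, $|\varphi''|\le C(1+\tau)$ and $\varphi\ge c\tau\omega^2-C$. Summing over frequencies gives the Frobenius bounds. By Cauchy–Schwarz, a kernel with symbol $f$ has $\ell^1$ norm at most $C(\|f\|_{L^2}+\|f\|_{L^2}^{1/2}\|f'\|_{L^2}^{1/2})$. This gives the other bounds. ∎

### B.3 Proof of Theorems 1 and 3

As in the solution of spherical models [CD95], we factor out a scalar gain. Put
$$g_{s,t}=e^{M_s-M_t},\qquad\Pi_{s,t}=e^{-\tau_{s,t}D-(M_t-M_s)B}.$$
By (3), $\Pi_{s,t}$ is $g_{s,t}$ times a kernel of Lemma 3. Since $\eta_t\le1/N\le C\|w_t\|_\infty^2$, Lemma 1 gives
$$w_t=\Pi_{r,t}w_r+\sum_{r<s\le t}\eta_{s-1}\Pi_{s,t}\xi_s+\sum_{r<s\le t}\eta_{s-1}\Pi_{s,t}e_{s-1},\tag{4}$$
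where $\|e_s\|_q\le C\|w_s\|_\infty^2\|w_s\|_q$ for $q=2,\infty$. We call these the initial, noise and error terms.

The matrix $\Pi_{s,t}$ is not predictable, but it depends on the future only through $M_t$. Rounding $M_t$ to an integer multiplies every term by one matrix, which is bounded with bounded inverse on $\ell^2$ and $\ell^\infty$. After a union bound over that integer, Lemma 2 therefore applies to the noise term, up to constants. In the same way, Gaussian concentration gives, for $\tau_t\le N$ and $q_{0,t}=g_{0,t}^2(1+\tau_t)^{-1/2}$,
$$\|\Pi_{0,t}w_0\|^2\asymp q_{0,t},\qquad\|\Pi_{0,t}w_0\|_\infty^2\le\frac{CL^2q_{0,t}}N,\qquad\|D^{1/2}\Pi_{0,t}w_0\|^2\le\frac{CL^2q_{0,t}}{1+\tau_t}.\tag{5}$$

**Proposition 4.** *There are constants $c_2,C_2$ with the following property. Let $\log N\le L\le N^{1/20}$ and $W=c_2N/L^2$. Suppose every interval of length $W$ contains at most $c_2NW^{3/2}$ of the times $\tau_0,\dots,\tau_n$. Then $\|w_t\|_\infty\le C_2LN^{-1/2}$ for all $t\le n$, except with probability $(nN)^Ce^{-cL}$.*

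*Proof.* The *window* of $t$ is the set of $s\le t$ with $\tau_{s,t}\le W$. For $s\ge1$ put
$$q_{s,t}=N\eta_{s-1}^2g_{s,t}^2(1+\tau_{s,t})^{-1/2}\asymp\|\eta_{s-1}\Pi_{s,t}\|_F^2 .$$
Let $Q_t$ be the sum of $q_{s,t}$ over the window. We prove the claim by induction, together with $Q_t\le C_1$. The constants are chosen in the order $C_1,C_2,c_2$.

*No single step dominates.* Since $m$ is bounded, moving $\tau_t$ by $O(1)$ changes $q_{s,t}$ by a bounded factor. So $Q_t\le CC_1$. We claim that $q_{s,t}\le CC_1/N$ for $s\ge1$ in the window.

This is immediate if $\tau_{s,t}\le2$. Otherwise choose $t'$ with $1\le\tau_{t',t}\le2$. If $s>N$, the $N$ steps $r$ preceding $s$ lie in the window of $t'$, and (M2) gives $q_{r,t'}\ge cq_{s,t}$ for each. If $s\le N$, then $0$ lies in that window and $q_{0,t'}\ge cNq_{s,t}$. In both cases $cNq_{s,t}\le Q_{t'}\le C_1$.

*The memory is short.* Let $r$ be the last step before the window, or $0$ if there is none. Cauchy–Schwarz and the bound on the number of steps give
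$$J:=\sum_{r<s\le t}\eta_{s-1}g_{s,t}\le\Big(\frac{Q_t}N\Big)^{1/2}\Big(c_2NW^{3/2}\sqrt{1+W}\Big)^{1/2}\le C\sqrt{C_1c_2}\,W .$$
For small $c_2$, the error term in (4) therefore has Euclidean norm at most $1$ and supremum norm at most $\frac14C_2LN^{-1/2}$.

*The bound on $Q_t$.* Since $\|w_t\|\le C$, the initial and noise terms sum to a vector of norm at most $C$. Lemma 2(b) applies, because the squared operator norms sum to at most $CQ_t\sqrt W/N\le N^{-1/2}$. Together with (5), it bounds $Q_t$ by a constant independent of $C_1,C_2,c_2$. Take this constant as $C_1$.

*The supremum norm.* By Lemma 2(a), the noise term is at most $CL\sqrt{C_1/N}$ in each coordinate. If $0$ is in the window, (5) gives the same bound for the initial term. Otherwise $\tau_{r,t}>W$, so some $s$ in the window has $g_{s,t}\le J/W$. Restart (4) from that $s$. The initial term is then at most $\frac14C_2LN^{-1/2}$. Taking $C_2$ large closes the induction. ∎

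We have $\mathrm{IPR}(w)\le\|w\|_\infty^2/\|w\|^2$. For Theorem 1, take $L=C\log N$ and $n=\lfloor c_2NW^{3/2}\rfloor-1$.

For Theorem 3, take $L=c'N^\varepsilon$ with $c'$ small. Then $\eta N\sqrt W\ge\sqrt{c_2}/c'$, so $W/\eta+1\le c_2NW^{3/2}$. Proposition 4 applies with $n=\lfloor e^{c''L}\rfloor$ for small $c''$. ∎

### B.4 Reduction to a quartic energy

From now on assume the hypotheses of Theorem 2. Put
$$\delta=\varepsilon/20,\qquad\mu=N^{-\delta/3},\qquad\theta=\mu^{1/5},\qquad L=\Lambda .$$
We write $\dot v_t=(v_{t+1}-v_t)/\eta$ and discard events of negligible probability.

**The early phase.** Let $t_1=\lceil N/(\Lambda^3\eta)\rceil$. For $t\le2t_1$ we claim that
$$g_{0,t}\asymp(1+\tau_t)^{1/4},\qquad\|w_t\|_\infty\le C\Lambda N^{-1/2}.\tag{6}$$
Suppose this holds before $t$. Then $g_{s,t}\le C((1+\tau_t)/(1+\tau_s))^{1/4}$.

In (4) with $r=0$, the noise term has supremum norm at most $C\Lambda(\eta\sqrt N)^{1/2}\le C\Lambda N^{-1/2-10\delta}$. The error term has Euclidean norm $O(1/\Lambda)$ and supremum norm $O(N^{-1/2})$. So $\|\Pi_{0,t}w_0\|=\|w_t\|+o(1)$, and (5) gives (6) with constants independent of those assumed.

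By (5) and Lemma 3, the sum $v$ of the initial and error terms also satisfies $\langle v,Dv\rangle\le C\Lambda^2/(1+\tau_t)$.

**Subtracting the noise.** Following the idea of [DD03], for $t\ge t_1$ we write
$$w_t=\rho_tx_t,\qquad x_t=u_t+z_t,\qquad\|u_t\|=1 .$$
At $t_1$, let $\rho z$ be the noise term above. With $D_t=D-m_t(\mathbb I-B)$, set
$$z_{t+1}=(\mathbb I-\eta D_t)z_t+\eta\xi_{t+1}/\rho_{t+1}.$$
The ratio $r_t=\rho_t/\rho_{t+1}$ is the positive solution of
$$\|r_t(x_t+\eta F(w_t)/\rho_t)-(\mathbb I-\eta D_t)z_t\|=1 .$$
Thus $\rho_{t+1}$ is predictable, and $r_t=1+O(\eta)$ while $\|z_t\|\le1/2$. Define $\lambda_t$ by $1-\eta\lambda_t=r_t(1-\eta m_t)$. Lemma 1 becomes
$$\dot x_t=(\mathsf E_t-D-\lambda_t)x_t+\sum_{k=3,5,\dots,k_*}b_{k,t}P_k(x_t)+\frac{\xi_{t+1}}{\rho_{t+1}}+O(N^{-20}),\tag{7}$$
where $\mathsf E_t=(1-r_t)D+r_tm_t(\mathbb I-B)$ and $b_{k,t}=r_tc_k(w_t)\rho_t^{k-1}$.

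Put $\bar b=-a/s_1(0)^2$ and $\beta=\bar b\kappa/6>0$. For a unit vector $u$ define
$$K=\langle u,Du\rangle,\qquad U=\|u\|_4^4,\qquad\Omega=\|u^3\|,$$
$$E=\tfrac12K-\tfrac\beta4U,\qquad\nu=\beta U-K,\qquad G=Du+\nu u-\beta u^3 .$$
The vector $G$ is the gradient of $E$ on the unit sphere. Note that $1/N\le U\le\Omega$ and $E_{t_1}\le C\Lambda^5/N$.

Let $t_2$ be the first step $t\ge t_1$ at which
$$\|w_t\|_\infty>N^{-\delta},\qquad\text{or}\qquad E_t>\Lambda^6/N,\qquad\text{or}\qquad\tau_t>N^{1+\delta}.$$
Write $\bar U_t=\max_{t_1\le s\le t}U_s$. For $t_1\le t\le t_2$ we have, by induction,
$$\|z_t\|_\infty\le N^{-1/2-9\delta},\qquad\big|\|w_t\|-\rho_*\big|+\big||w_t|_B-\rho_*\big|+|m_t|\le C(\bar U_t+N^{-18\delta})\le CN^{-2\delta}.\tag{8}$$

For the first bound, expand $z_t$ in powers of $\mathbb I-\eta D$. Lemmas 2 and 3 give
$$\|z_t\|_\infty\le C\|z_{t_1}\|_\infty+C\Lambda(\eta\sqrt{\tau_t})^{1/2}+CN^{-2\delta}\log N\max_{s<t}\|z_s\|_\infty .$$
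For the second, the energy bound gives $\langle w,Dw\rangle+\|w\|_4^4\le C(\bar U_t+N^{-18\delta})$ between $t_1$ and $t$. The early-phase estimates give the same from $t_1/2$ onward. So (2) equals $a\|w\|(\rho_*-\|w\|)$ up to an error of this size. By (1), this restoring drift brings $\|w\|$ within the stated distance of $\rho_*$ before $t_1$ and keeps it there. The other two terms follow from $\mathbb I-B\preceq CD$ and Lemma 1.

In particular, $\rho_t=\rho_*+O(N^{-\delta})$ and $b_{3,t}=\bar b+O(N^{-\delta})$. Before $t_2$, the energy bound also gives
$$\|u\|_\infty+\|\partial u\|\le CN^{-\delta},\quad\nu\ge-\frac{2\Lambda^6}N,\quad|\nu|\le C\Lambda^6\Omega,\quad\|\Delta u\|\le C(\|G\|+\Lambda^6\Omega).\tag{9}$$

**The equation for $u$.** On any finite block, $\mathrm{osc}(u)\max u^2\le C\,\mathrm{osc}(u^3)$. Also $(x^3-y^3)^2\le C(x^5-y^5)(x-y)$ for real $x,y$. Hence
$$\|P_3(u)-\tfrac\kappa6u^3\|^2\le C\|\partial(u^3)\|^2\le C\langle u^5,-\Delta u\rangle\le CN^{-2\delta}\Omega\|\Delta u\|.\tag{10}$$
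Since $\|z\|_6\le N^{-\delta}\|u\|_6$, we have $\|P_3(x)-P_3(u)\|\le CN^{-\delta}\Omega$. The terms with $k\ge5$ obey the same bound. Subtracting the equation for $z$ from (7) therefore gives
$$\dot u_t=-(D+\lambda_t)u_t+\beta u_t^3+e'_t,\qquad\|e'_t\|\le CN^{-\delta}(|\lambda_t|+\Omega_t+\|\Delta u_t\|).\tag{11}$$
Pairing with $u_t$ and using $\langle u_t,\dot u_t\rangle=-\frac\eta2\|\dot u_t\|^2$ shows that $|\lambda_t-\nu_t|\le\|e'_t\|+C\eta$. By (9),
$$\|e'_t\|+\|\dot u_t+G_t\|\le\mu^2(\Omega_t+\|G_t\|).$$
Define $\mathcal D_t=\|G_t\|^2+\mu^2\Omega_t^2$. The preceding bounds and a Taylor expansion of $E$ give
$$\|\dot u_t\|^2+\|e'_t\|^2\le C\mathcal D_t,\qquad\mu^2\|\Delta u_t\|^2\lessapprox\mathcal D_t,\qquad\dot E_t\le-\tfrac12\mathcal D_t+2\mu^2\Omega_t^2 .\tag{12}$$

### B.5 Slow states have many unstable directions

Call a step $t\in[t_1,t_2)$ *slow* if $\|G_t\|^2\le\mu\Omega_t^2$. Let $P_3'$ denote the Jacobian of $P_3$, which is symmetric.

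**Lemma 5.** *At a slow step there is a power of two $H\in[N^{-1/2}/4,CN^{-\delta}]$ with $\Omega\le\Lambda H^2$. There is also a nonempty family of $\gtrapprox\Omega^2/H^5$ intervals $I$, at mutual distances at least $p/(2H)$, with these properties.*

*(i) $|I|\lessapprox NH$, $\|u\|_{\infty,I}\lessapprox H$ and $\|u\|_{4,I}^4\lessapprox H^3$.*

*(ii) There are $p$ vectors $f$ supported in $I$, with supports at least $1/H$ from each other and from the ends of $I$, such that*
$$\|f\|^2\lessapprox H\lessapprox\langle f,u\rangle,\qquad\|Df\|^2\lessapprox H^5,\qquad-\langle f,(D+\nu-\bar bP_3'(u))f\rangle\gtrapprox H^3 .$$

*Proof.* **The scale.** Sites with $|u_i|<N^{-1/2}/2$ contribute at most $\Omega^2/16$ to $\Omega^2=\sum u_i^6$. So for some power of two $H$ in the stated range, the set $\mathcal B=\{i:H\le|u_i|<2H\}$ satisfies $|\mathcal B|H^6\ge\Omega^2/\Lambda$. Since $|\mathcal B|H^2\le1$, we get $\Omega\le\Lambda H^2$.

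Write the symbol of $D$ as $d\omega^2+O(\omega^4)$, and put $\tilde G=-d\Delta u+\nu u-\beta u^3$. The multiplier $\mathsf Q=-d\Delta/D$ has a smooth symbol equal to $1$ at zero, and
$$\tilde G=\mathsf QG+(\mathbb I-\mathsf Q)(\nu u-\beta u^3).$$
Using $\|(\mathbb I-\mathsf Q)v\|\le C\|\partial v\|$ with (9) and (10), we get $\|\tilde G\|^2\le C\mu\Omega^2$. Hence the weight
$$\mathfrak m=u^6+(\Delta u)^2+\tilde G^2/\mu$$
has total mass at most $\Lambda^C\Omega^2$.

We use an elementary interpolation bound. If a stretch of length about $1/H$ has $\mathfrak m$-mass at most $bH^5$ with $b\ge1$, then on it
$$|u|\le CbH,\qquad|\partial u|\le CbH^2.\tag{13}$$
Indeed, $\partial u$ varies by at most $C\sqrt bH^2$, and each third of the stretch has a site with $|u|\le Cb^{1/6}H$.

By the weak maximal inequality, at least half of the sites $i\in\mathcal B$ satisfy $\sum_{|j-i|\le r}\mathfrak m_j\le\Lambda^CrH^6$ for all $r\ge1$. Call these sites *regular*. Call a site $i$ a *seed* if $\sum_{|j-i|\le2/H}u_j^4\ge\Lambda^{-C}H^3$. By (13), regular sites are seeds.

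We now find intervals that satisfy (i), have $\mathfrak m(I)\lessapprox H^5$, and contain $p$ seeds. The seeds will be $4p/H$ apart and at least $3p/(2H)$ from the ends.

**Case $\nu\ge\beta H^2/4$.** By (9), $\Omega\ge\Lambda^{-C}H^2$, so $|\mathcal B|\ge\Lambda^{-C}H^{-2}$. Take a maximal $4p/H$-separated set of regular sites. Group them consecutively, $p$ at a time, and extend the hull of each group by $3p/(2H)$. This gives $\gtrapprox1/H\gtrapprox\Omega^2/H^5$ intervals.

By Markov's inequality, at least half of them have $|I|\lessapprox NH$, $\mathfrak m(I)\lessapprox H^5$ and $\|u\|_{4,I}^4\lessapprox HU\lessapprox H^3$. Then (13) gives the supremum bound.

**Case $\nu<\beta H^2/4$.** Take intervals of radius $3p^2/H$ around a maximal $7p^2/H$-separated set of regular sites. There are $\gtrapprox|\mathcal B|H\gtrapprox\Omega^2/H^5$ of them. Regularity gives $\mathfrak m(I)\lessapprox H^5$, and (13) gives (i).

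To find seeds, consider the approximate first integral
$$\mathcal I_j=d(\partial u_j)^2+\tfrac\beta2u_j^4-\nu u_j^2 .$$
Substituting $d\Delta u=\nu u-\beta u^3-\tilde G$ and using (13) gives
$$|\mathcal I_j-\mathcal I_{j-1}|\lessapprox H^2|\tilde G_j|+H^3|\Delta u_j|+H^6 .$$
So the variation of $\mathcal I$ on $I$ is $\lessapprox(\sqrt\mu+H)H^4$, which is $o(H^4)$. Comparison with the central site gives $\beta H^4/8\le\mathcal I\le\Lambda^CH^4$ throughout $I$. The upper bound implies $|u|\le\Lambda^CH$ and $|\partial u|\le\Lambda^CH^2$ on $I$.

Suppose $|u|\le\Lambda^{-C'}H$, with $C'$ large, on a stretch of length $1/H$. The lower bound forces $|\partial u|\ge cH^2$ there. The sign of $\partial u$ is constant, because $|\Delta u|\lessapprox H^{5/2}$. So $u$ changes by $cH$ along the stretch, a contradiction. Together with the gradient bound, this shows that every site at least $2/H$ from the ends is a seed.

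**The vectors.** Around a seed, take a smooth cutoff $\chi$ that is the square of a bump of radius $\ell=p/H$ and equals $1$ on the middle half. Put $f=\chi u$. Summation by parts gives
$$d\|\partial f\|^2+\nu\|f\|^2-3\beta\sum u^2f^2=\langle\chi^2u,\tilde G\rangle-2\beta\sum\chi^2u^4+d\sum_j(\partial\chi_j)^2u_ju_{j+1}.$$
Since $|\chi_{j\pm1}-\chi_j|^2\le C\ell^{-2}(\chi_j+\ell^{-2})$, Young's inequality bounds the last term by $\beta\sum\chi^2u^4+C\ell^{-3}$. The first term is $\lessapprox\sqrt\mu H^3$. By the seed property, the right side is at most $-\Lambda^{-C}H^3$.

Replacing $d\|\partial f\|^2$ by $\langle f,Df\rangle$ costs at most $C\|\Delta f\|^2\lessapprox H^5$. Replacing $3\beta\sum u^2f^2$ by $\bar b\langle f,P_3'(u)f\rangle$ costs $\lessapprox H^4$, by (13). The other bounds in (ii) follow from (13) and the seed property. ∎

### B.6 Few controls cannot stabilize many unstable directions

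The first lemma is an approximate form of the Krylov description of reachable states in linear control.

**Lemma 6.** *Let $\mathsf A$ be symmetric with spectrum in $[1/2,2]$. Let $P$ be a spectral projection of $\mathsf A$ and $\mathcal W$ a subspace. There is a subspace of dimension at most $\Lambda^2\dim\mathcal W$ that contains $\mathsf A^jPv$ up to an error $e^{-\Lambda}\|v\|$, for all $v\in\mathcal W$ and all integers $|j|\le N^5$ with $\|\mathsf A^jP\|\le e^{2\Lambda}$.*

*Proof.* Write the eigenvalues on the range of $P$ as $e^{-r}$. Split the values of $r$ into $[-N^{-5},N^{-5}]$ and $O(\log N)$ dyadic bands. For a given $j$, on each band either $e^{-jr}\le e^{-\Lambda}$ throughout or $|jr|\le2\Lambda$ throughout. In the second case the Taylor polynomial of degree $\lceil20\Lambda\rceil$ approximates $e^{-jr}$ within $e^{-\Lambda}$. Take the span of the images of $\mathcal W$ under the corresponding monomials in $r$ on each band. ∎

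Fix a constant $C_*$ and put $q=p^{C_*}$. For a scale $H$, let
$$\gamma=H^2/q,\qquad n=\lceil\Lambda/(\gamma\eta)\rceil,\qquad n_H=\lceil\Lambda\rceil n .$$
Thus $H^{-2}\le\eta n_H\lessapprox H^{-2}$.

**Lemma 7.** *Fix a step $t_0\ge t_1$, an interval $I$, a scale $H$ in the range of Lemma 5, and a number $|\nu|\le qH^2$. Put*
$$\bar x=\mathbf 1_Ix_{t_0},\qquad V=\mathbf 1_I\big(\nu_-+\bar bP_3'(\bar x)\big)\mathbf 1_I,\qquad\mathsf M=D+\nu_+-V .$$
*The probability that both of the following hold is negligible.*

*(a) $\|\bar x\|_\infty\le qH$, $\|V\|_{\infty\to2}\le qH^{3/2}$, and $\mathsf M$ has at least $p$ eigenvalues below $-3\gamma$.*

*(b) $t_0+n_H<t_2$, and over the steps $t_0\le t\le t_0+n_H$ we have (8), $\|x_t-x_{t_0}\|_{\infty,I}\le\theta H$ and $\sum\eta|\lambda_t-\nu|\le\theta$.*

*Proof.* Assume (a), and divide the steps into $\lceil\Lambda\rceil$ blocks of length $n$. It suffices to show that, given the past, (b) survives a block with probability at most $1-c$. Index the block by $0\le t\le n$ and suppose that (b) survives it. Every subspace constructed below is determined at the start of the block.

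**The local equation.** Put $x^\circ=\mathbf 1_Ix_0$ and $v_t=\mathbf 1_Ix_t-x^\circ$. By (7),
$$\dot v_t=-\mathsf Mv_t+\mathcal N_t(v_t)+\mathsf c_t+\mathbf 1_I\xi_{t+1}/\rho_{t+1}+O(N^{-20}).$$
Here $\mathsf c_t$ is bounded and supported on the $O(1)$ sites within $k_*R$ of the ends of $I$, and
$$\mathcal N_t(v)=(\mathsf E_t-D-\lambda_t)x^\circ+\mathsf E_tv+(\nu-\lambda_t)v+\sum_kb_{k,t}P_k(x^\circ+v)-\bar bP_3'(\bar x)v .$$
On the ball $\|v\|_\infty\le4\theta H$, the last two terms together have $\ell^\infty$ Lipschitz constant $\lessapprox\theta H^2$. Whatever values the scalar coefficients take, $\mathcal N_t$ maps a subspace $\mathcal W$ into one fixed subspace of dimension at most $C(1+\dim\mathcal W)^{k_*}$.

Let $\mathsf A_0=\mathbb I-\eta(D+\nu_+)$ and $\mathsf A=\mathbb I-\eta\mathsf M$. Decompose $v=\zeta+f+g$, with all three starting at zero:
$$\zeta_{t+1}=\mathsf A_0\zeta_t+\eta\mathbf 1_I\xi_{t+1}/\rho_{t+1},$$
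$$f_{t+1}=\mathsf A_0f_t+\eta\big(\mathcal N_t(v_t)+\mathsf c_t+O(N^{-20})\big),$$
$$g_{t+1}=\mathsf Ag_t+\eta V(\zeta_t+f_t).$$
By Lemmas 2 and 3, $\|\zeta_t\|_\infty\lessapprox\varsigma:=\sqrt{\eta/H}$, except with negligible probability. The vectors $v,\zeta,f$, and hence $g$, have norm at most $N^C$.

For a path $f$, define
$$[f]_{\mathcal W}=\max_{t\le n}e^{-\gamma\eta t}\,\mathrm{dist}_\infty(f_t,\mathcal W).$$
Call a subspace *small* if its dimension is at most a fixed power of $\Lambda$.

**Step 1.** *For each small $\mathcal W$ there is a small $\mathcal W'$ with $[f]_{\mathcal W'}\lessapprox\theta[v]_{\mathcal W}+N^{-10}$.*

In Duhamel's formula for $f$, replace each $v_s$ by its best $\ell^\infty$ approximation in $\mathcal W$. This approximation has supremum norm at most $4\theta H$. By Lemma 3 and (b), the weighted error is
$$\lessapprox\Big(\theta\log N+\sum\eta|\lambda_s-\nu|+\theta H^2\eta n\Big)[v]_{\mathcal W}\lessapprox\theta[v]_{\mathcal W}.$$
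The remaining forcing lies in a small subspace, up to $O(N^{-20})$. Apply Lemma 6 to $\mathsf A_0$.

**Step 2.** *For each small $\mathcal W'$ there is a small $\mathcal W''$ with $[g]_{\mathcal W''}\lessapprox[\zeta+f]_{\mathcal W'}+N^{-10}$.*

Let $P$ project onto the eigenvalues of $\mathsf A$ above $e^{\gamma\eta}$. As in the Lyapunov–Perron method, solve for that component backward in time:
$$g_t=\mathsf A^{t-n}Pg_n+\sum_{s<n}\eta\,\mathsf A^{t-1-s}\big(\mathbf 1_{s<t}\,\mathbb I-P\big)V(\zeta_s+f_s).$$
The first term has weighted size at most $N^Ce^{-\Lambda}$.

With $j=t-1-s$, the operator preceding $V$ has norm at most $e^{\gamma\eta j}$. We also have $D\preceq\mathsf M+\|V\|$ and $\|V\|\lessapprox H^2$, and $\lambda(1-\eta\lambda)^{2j}\le C/(1+\eta j)$ for $j\ge0$ and $0\le\lambda\le C$. The inequality $\|y\|_\infty^2\le\|y\|^2/N+2\|y\|\|\partial y\|$ therefore bounds its $\ell^2\to\ell^\infty$ norm by
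$$\lessapprox e^{\gamma\eta j}\big(H^2+(1+\eta|j|)^{-1}\big)^{1/4}.$$
The last factor, summed with weight $\eta$, is $\lessapprox H^{-3/2}$. This cancels $\|V\|_{\infty\to2}\lessapprox H^{3/2}$. Replace $\zeta_s+f_s$ by its best approximation in $\mathcal W'$, and apply Lemma 6 to $P$ and $\mathbb I-P$.

**Step 3.** Together the two steps give
$$[v]_{\mathcal W'+\mathcal W''}\le p^C(\theta[v]_{\mathcal W}+\varsigma).$$
Start from $\mathcal W=\{0\}$ and repeat $O(1/\delta)$ times. This gives a small $\mathcal W$ with $[v]_{\mathcal W}\lessapprox\varsigma$. One more use of Step 1 gives a small $\mathcal W_*$ with $[f]_{\mathcal W_*}\lessapprox\theta\varsigma$.

**Step 4.** Let $P_*$ project onto the eigenvalues of $\mathsf M$ below $-3\gamma$. Its rank is at least $p$, which exceeds the dimension of any small subspace. So its range contains a unit vector $\psi$ orthogonal to the space that Lemma 6 assigns to $\mathsf A$, $P_*$ and $V\mathcal W_*$.

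Put $\psi_s=\mathsf A^{-s}\psi$, so that $\|\psi_s\|\le e^{-2\gamma\eta s}$. Since $\mathsf A_0=\mathsf A-\eta V$,
$$Z:=\sum_{s<n}\eta\frac{\langle\mathbf 1_I\psi_{s+1},\xi_{s+1}\rangle}{\rho_{s+1}}=\langle\psi_n,g_n+\zeta_n\rangle-\sum_{s<n}\eta\langle\psi_{s+1},Vf_s\rangle .$$
The first term on the right and the $\mathcal W_*$ part of $f$ contribute at most $N^Ce^{-\Lambda}$. Therefore
$$|Z|\lessapprox\gamma^{-1}H^{3/2}\theta\varsigma\lessapprox\theta\sqrt\eta/H.\tag{14}$$

On the other hand,
$$\|V\|\,\|\mathbf 1_I\psi_s\|^2\ge\langle\psi_s,V\psi_s\rangle\ge3\gamma\|\psi_s\|^2\ge3\gamma e^{-2\eta s\|V\|}.$$
So $\sigma^2:=\sum_{s<n}\eta^2\|\mathbf 1_I\psi_{s+1}\|^2\gtrapprox\eta/H^2$. After any failure of (b), continue the martingale $Z$ with independent Gaussian noise. Lemma 2 and Burkholder's inequality give $\mathbb EZ^2\ge c\sigma^2$ and $\mathbb EZ^4\le C\sigma^4$, conditionally on the past. By the Paley–Zygmund inequality, $|Z|\ge c\sigma$ with probability at least $c$. This is incompatible with (14). ∎

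### B.7 Proof of Theorem 2

By a union bound, we exclude the event of Lemma 7 for all $t_0$, all $I$, all dyadic $H$ and all $\nu\in N^{-3}\mathbb Z$ at once.

**Slow steps are preceded by dissipation.** Let $t$ be slow with scale $H$, and suppose $t_0=t-n_H\ge t_1$. We claim that
$$\frac1{n_H}\sum_{s=t_0}^t\mathcal D_s\ge\mu\Omega_t^2.\tag{15}$$
Suppose not. Use (12) and average over the intervals of Lemma 5. One of them, $I$, has a $2/H$-neighborhood $I^+$ on which
$$\sum_{s=t_0}^t\eta\big(\|\dot u_s\|_{I^+}^2+\|e'_s\|_{I^+}^2+\mu^2\|\Delta u_s\|_{I^+}^2\big)\lessapprox\mu H^3,\qquad\|G_t\|_{I^+}^2+\mu\|\Delta u_t\|_{I^+}^2\lessapprox\mu H^5 .$$

Put $y_s=u_s-u_t$. Cauchy–Schwarz gives $\|y_s\|_{I^+}^2\lessapprox\mu H$. Let $\chi$ be a smooth cutoff equal to $1$ on $I$ and supported in its $1/H$-neighborhood. Then $\sum\eta\|\Delta(\chi y_s)\|^2\lessapprox H^3/\mu$, and telescoping in time gives
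$$\|\partial(\chi y_s)\|^2\le\sum_{s\le r<t}\eta\|\chi\dot u_r\|\,\|\Delta(\chi y_r+\chi y_{r+1})\|\lessapprox H^3 .$$
Hence $\|y_s\|_{\infty,I}^2\le2\|\chi y_s\|\|\partial(\chi y_s)\|\lessapprox\sqrt\mu H^2$. With (8), this gives $\|x_s-u_t\|_{\infty,I}\le\theta H/2$.

Next, (11) gives
$$(\lambda_s-\nu_t)u_s=e'_s-\dot u_s-G_t-(D+\nu_t)y_s+\beta(u_s^3-u_t^3).$$
Pair this with a vector $f$ from Lemma 5(ii). Since $\langle f,u_s\rangle\gtrapprox H$,
$$|\lambda_s-\nu_t|\lessapprox H^{-1/2}(\|\dot u_s\|_I+\|e'_s\|_I)+\sqrt\mu H^2 .$$
So $\sum\eta|\lambda_s-\nu_t|\lessapprox\sqrt\mu$. Condition (b) of Lemma 7 therefore holds, with $\nu$ equal to $\nu_t$ rounded to the grid.

Condition (a) holds too. The bounds on $y_{t_0}$ and $z_{t_0}$, together with Lemma 5(i), give $\|\bar x\|_\infty\lessapprox H$ and $\|\bar x\|_4^4\lessapprox H^3$. By (9),
$$\|V\|_{\infty\to2}\le\nu_-|I|^{1/2}+C\|\bar x\|_4^2\lessapprox H^{3/2}.$$
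Replacing $u_t$ by $\bar x$ changes the quadratic forms in Lemma 5(ii) by $\lessapprox\theta H^3$, so the min–max principle gives the $p$ eigenvalues. Every term here that depends on $C_*$ carries a positive power of $\mu$. We may therefore fix $C_*$ from the constants of Lemma 5 alone. This contradiction proves (15).

**Summing over steps.** Let $\mathcal A_n=\sum_{t_1\le t<n}\eta\mathcal D_t$, where now $n$ is any step in $[t_1,t_2]$. The steps $t<n$ are of three kinds.

- If $t$ is not slow, then $\Omega_t^2\le\mathcal D_t/\mu$.
- If $t$ is slow and $t-n_H\ge t_1$, we sum (15) separately for each of the $O(\log N)$ scales $H$.
- If $t$ is slow and $t-n_H<t_1$, then $\tau_t\lessapprox N$ and $\Omega_t\lessapprox1/N$. The latter follows from (6) when $t\le2t_1$. Otherwise $n_H>t_1$, so $\Omega_t\le\Lambda H^2\lessapprox1/N$.

Together these give $\sum_{t_1\le t<n}\eta\Omega_t^2\le\Lambda\mathcal A_n/\mu+p^C/N$. By (12),
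$$E_n\le C\Lambda^5/N-\tfrac14\mathcal A_n.\tag{16}$$
So the energy condition does not trigger $t_2$.

Neither does the time limit. We have $\dot{\mathcal A}_t\ge\mu^2U_t^2$ and $U_t\ge\max\{1/N,-4E_t/\beta\}$. So $\mathcal A$ reaches $\Lambda^6/N$ within learning time $C\Lambda^6N/\mu^2$. After that, (16) gives $U\ge c\mathcal A$, and $\mathcal A$ doubles within time $C/(\mu^2\mathcal A)$. Since $U\le1$,
$$\tau_{t_2}\le C\Lambda^6N^{1+2\delta/3}<N^{1+\delta}.$$
Therefore $\|w_{t_2}\|_\infty>N^{-\delta}$ and $t_2\le N^{1+\varepsilon}/\eta$.

**The loss.** Put $\bar U=\bar U_{t_2}$, so that $\bar U\ge cN^{-4\delta}$. By (12),
$$\dot U_t\le C(\Omega_t\|\dot u_t\|+\eta\|\dot u_t\|^2)\le C\mathcal D_t/\mu .$$
Since $U_{t_1}\le C\Lambda^2/N$, it follows that $\mathcal A_{t_2}\ge c\mu\bar U$. Then (16) gives $E_{t_2}\le-c\mu\bar U$.

With $\mathcal L_*=\frac12-\alpha^2/(2a)$, every $w$ satisfies
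$$\mathcal L(w)-\mathcal L_*=\tfrac12\langle w,Dw\rangle+\tfrac a2(|w|_B-\rho_*)^2-\big(h(w)-\alpha|w|_B\big).\tag{17}$$
One step changes each weight by $O(\eta\sqrt N)$, so Lemma 1 still applies at $t_2$. There,
$$|\langle u,P_3(u)\rangle-\kappa U/6|\le C\|u^3\|\|\partial u\|\le CN^{-\delta}\bar U .$$
Inserting this and (8) into (17) gives
$$\mathcal L(w_{t_2})-\mathcal L_*=\rho_{t_2}^2E_{t_2}+O(N^{-\delta}\bar U)\le-N^{-5\delta}.$$

Conversely, let $w$ be any vector with $\mathcal L(w)\le\mathcal L_*-N^{-5\delta}$. Then $\|w\|\asymp1$. Either $\|w\|_\infty>N^{-\delta}$, or Lemma 1 and (17) give $\|w\|_4^4\ge cN^{-5\delta}$. In both cases $\mathrm{IPR}(w)\ge cN^{-5\delta}>N^{-\varepsilon}$. This proves both assertions of Theorem 2. ∎
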